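# Masking and Peeling of Network Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network is the union of many independent mechanisms, the edges of each are noise for all the others. We ask how many of the mechanisms can be recovered efficiently from the union, and which ones. Order them by the degrees $d_1\ge d_2\ge\cdots$ they contribute, and let $R_k$ be the degree left once the first $k-1$ are removed. For block mechanisms with many blocks, a polynomial-time peeling algorithm recovers the mechanisms exactly for as long as $d_k^2>(1+\varepsilon)R_k$. From the first index with $d_k^2\le R_k$ onwards, no mechanism can be estimated by polynomials of degree $n^{1/30}$, although exhaustive search recovers them all. In this sense a network of mean degree $\bar d$ reveals fewer than $2\sqrt{\bar d}$ mechanisms, and the constant $2$ is sharp. This is twice the number that can meet the Kesten–Stigum condition. The ceiling holds for general degree-regular mechanisms and falls to $(1+o(1))\sqrt{\bar d}$ for diffuse ones. Recovery is not monotone: weakening every mechanism can turn a network that reveals none of them into one that reveals all.

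## 1. Introduction

The ties in a social network come from many sources, such as households, schools, employers and clubs. Each source sorts the same people in its own way, and the recorded graph rarely says which source produced which tie. Papamichalis and Ruane (2026) treat each source as a *mechanism* with its own edge-probability kernel, and the graph as their mixture or noisy-OR superposition. They fit every mechanism to the one observed graph and then estimate the weights by regression.

That programme needs the mechanisms to be estimable from the combined graph (their Assumption 3). Their Theorem 3(c) states that a community layer survives superposition above the Kesten–Stigum threshold, a point their discussion lists as cited rather than proved. Yet every mechanism added to a graph makes the others harder to fit. This raises the question studied here: *how many mechanisms can one network reveal, and which ones?*

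**A first guess.** A block mechanism that contributes degree $d_k$ has signal eigenvalue $d_k$. In a graph of mean degree $\bar d$, the Kesten–Stigum condition for it reads $d_k^2>\bar d$. The degrees sum to at most $\bar d$, so fewer than $\sqrt{\bar d}$ mechanisms can qualify. This count is too low, because a mechanism that has been recovered need no longer act as noise. The relevant noise level for mechanism $k$ is the *residual degree*
$$R_k=d_0+d_k+d_{k+1}+\cdots+d_K ,$$
where $d_0$ is the degree of an unstructured background. We prove three results.

- **Masking (Theorem 1).** If $d_k^2\le R_k$, then mechanisms $k,\dots,K$ are all inaccessible to low-degree polynomials, even when the earlier mechanisms are disclosed. Fewer than $2\sqrt{\bar d}$ mechanisms escape.
- **Peeling (Theorem 2).** For block mechanisms with many blocks, the first $k$ are recovered without error in polynomial time if $d_l^2>(1+\varepsilon)R_l$ for all $l\le k$. Exhaustive search recovers all $K$, so the barrier is computational.
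- **The capacity of a network (Corollary 1).** Linearly decreasing degrees attain the ceiling $2\sqrt{\bar d}$ asymptotically. Almost all the mechanisms then recovered violate the Kesten–Stigum condition.

**Scope of the optimality theory.** The lower bound concerns polynomial estimators, in the sense of Schramm and Wein (2022). Such bounds are standard evidence of computational hardness, but they do not exclude every polynomial-time algorithm. Ours covers block, ring-lattice and other degree-regular kernels. The matching algorithm covers block kernels.

**Relation to prior work.** Vallès-Català et al. (2016) posed the recovery of block layers from their union, and Abraham et al. (2015) separated unions of small-world graphs. Deleting a dominant layer to expose weaker ones is the idea of the HICODE method of He et al. (2018). Bao et al. (2020) and Xin et al. (2021) proved that such deletion raises the modularity of a hidden layer, which does not locate a recovery threshold. Ailon et al. (2013) peel large clusters off a single partition. The benefit of unequal strengths has an analogue in successive decoding of superposition codes (Joseph and Barron, 2014).

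The Kesten–Stigum condition was proposed as the computational threshold for block models by Decelle et al. (2011). Algorithms succeed above it (Bordenave et al., 2018; Abbe and Sandon, 2018), and low-degree polynomials fail when *every* informative eigenvalue is below it (Sohn and Wein, 2025). Chin et al. (2025) proved both directions for one partition with a growing number of blocks, fewer than $n^{1/2-\Omega(1)}$. Recent multilayer thresholds (Gong et al., 2026; Li, 2026) concern layers that are observed separately. These results do not decide the fate of a mechanism with $d_k^2\le\bar d<d_1^2$, which is the case treated here. Our lower bound uses the dual-certificate method of Sohn and Wein.

Section 2 sets up the model, Section 3 gives the impossibility theorem, Section 4 gives the estimator and the capacity, and Section 5 concludes. The proofs are in the appendices.

## 2. Mechanisms and their superposition

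### 2.1 Regular mechanisms

**Definition 1 (Regular mechanism).** A regular mechanism consists of a probability space $(\mathcal U_l,\pi_l)$, a degree $d_l>0$, and a symmetric measurable kernel $g_l:\mathcal U_l^2\to[0,M]$ with $\int g_l(u,\cdot)\,d\pi_l=1$ for every $u$.

Each of $n$ vertices receives attributes $u_i^l\sim\pi_l$, independently over vertices $i$ and mechanisms $l=1,\dots,K$. Given the attributes, layer $l$ contains each dyad $ij$ independently with probability $d_lg_l(u_i^l,u_j^l)/n$. An independent background layer contains each dyad with probability $d_0/n$. We observe only the union $A$, whose edge probabilities are the noisy-OR
$$P_{ij}=1-\Bigl(1-\frac{d_0}{n}\Bigr)\prod_{l=1}^K\Bigl(1-\frac{d_l\,g_l(u_i^l,u_j^l)}{n}\Bigr).$$

All parameters may depend on $n$. Order the mechanisms so that $d_1\ge\cdots\ge d_K$, and put $R_k=d_0+\sum_{l\ge k}d_l$ and $\bar d=R_1$. For $\varepsilon\ge0$ define the *peeling depth*
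$$k_\varepsilon=\max\bigl\{k\in\{0,\dots,K\}:\ d_l^2>(1+\varepsilon)R_l\text{ for all }1\le l\le k\bigr\}.$$

### 2.2 Assumptions

**Assumption 1 (Sparsity).** $d_0\ge1$ and $M\bar d\le n^{1/30}$.

**Assumption 2 (Local block mechanisms).** Each $\pi_l$ is uniform on $\{1,\dots,q\}$ and $g_l(u,u')=q\,\mathbf 1\{u=u'\}$, so that $M=q$. Moreover $q\ge\bar d^{\,30}$ and $d_K/\log n\to\infty$.

Assumption 1 is in force throughout, and makes $\bar d$ the mean degree up to a factor $1+o(1)$. Assumption 2 is used only for recovery. Under it each mechanism is a partition of the vertices into $q$ *blocks*. Distinct kernels then have Gram correlation about $1/q$, so the obstruction below is unrelated to collinearity. The exponents have not been optimised.

**Definition 2 (Masked mechanism).** Mechanism $l$ is *masked* if
$$\mathbb E\bigl[f(A)\,\xi(u_1^l,u_2^l)\bigr]\le n^{-1/100}\,\bigl(\mathbb Ef(A)^2\bigr)^{1/2}$$
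for every polynomial $f$ of degree at most $n^{1/30}$ in the entries of $A$, and every $\xi$ that has unit second moment and integrates to zero in each argument when the other is fixed.

For a block mechanism one may take $\xi=(q\mathbf 1\{u=u'\}-1)/\sqrt{q-1}$. Masking then says that no such polynomial predicts whether two vertices share a block appreciably better than a constant does.

## 3. Why mechanisms hide one another: an impossibility theorem

**Theorem 1 (Masking).** Under Assumption 1, the following hold for all large $n$.

(a) *(The barrier.)* If $d_k^2\le R_k$, then mechanisms $k,\dots,K$ are masked. This remains true if the coefficients of $f$ may depend arbitrarily on the attributes and edges of layers $1,\dots,k-1$.

(b) *(The ceiling.)* Every mechanism beyond the peeling depth $k_0$ is masked, and $k_0<2\sqrt{\bar d}$.

(c) *(Diffuse mechanisms.)* If $M\log n=o(\sqrt{\bar d})$, then at most $(1+o(1))\sqrt{\bar d}$ mechanisms are not masked.

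*Proof.* See Appendix A.

A single failure is final. A later mechanism may satisfy $d_l^2>R_l$ by a wide margin and still be masked, because the mechanisms ahead of it cannot be removed.

**Remark 1 (The role of locality).** Knowing the kernels of diffuse mechanisms does not tell us which edges they produced. Many such kernels add up to an almost constant background, which stays as noise after they have been learned. A local mechanism occupies a vanishing fraction of the dyads, and those dyads can be discarded. Part (c) shows that some locality is necessary to exceed the count $\sqrt{\bar d}$ by a constant factor.

## 4. Recovery by peeling and the capacity of a network

### 4.1 The estimator

The estimator is given $A$, $q$ and $\varepsilon$. It does not know $K$ or the degrees. Put
$$m=n/q,\qquad h=3\log n,\qquad \theta_0=\sqrt{1+\varepsilon/2},\qquad \eta=\tfrac12(\theta_0+\theta_0^{-1}-2).$$
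Let $J$ be the all-ones matrix and $H=I-J/n$. For a vertex set $S$, let $A[S]$ be the induced subgraph, $\widehat d_S$ its mean degree, and $v_S=\mathbf 1_S/\sqrt m$. Let $\Psi(S)$ be the set of vertices with at least $20h$ neighbours in $S$, in the graph $A$.

**Certifying a block.** Call $S$ *certified* if $0.9m\le|S|\le1.1m$, $\Psi(S)=S$, and the second smallest Laplacian eigenvalue of $A[S]$ is at least $1$.

**Growing a block from a vector.** The procedure $\mathrm{Grow}(x,A')$ takes a vector $x$ and a subgraph $A'$ of $A$. It runs the following steps for every superlevel set $S$ of $x$, all integers $0\le j\le n$ and $1\le a\le n$, and every starting vertex in step 3.

1. Replace $S$ by its set of neighbours in $A'$, $j$ times, obtaining $S'$.
2. Let $U$ be the $a$-core of $A[S']$, the largest subset inducing minimum degree at least $a$.
3. Compute the law of simple random walk on $A[U]$ after $\lceil\log n\rceil$ steps. Let $S''$ be the set of vertices with probability at least $1/(2m)$.
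4. Return the $n$-fold iterate $\Psi^n(S'')$ if it is certified.

**Peeling.** Start with $A'=A$ and repeat the following two stages.

*Stage A (search).* Start with an empty family $F$. Let $Q$ be the spectral projector of
$$\Delta_F=H\Bigl(A'-\sum_{C\in F}\widehat d_C\,v_Cv_C^\top\Bigr)H$$
onto the eigenvalues above $(2+\eta)\widehat R^{1/2}$, where $\widehat R$ is the mean degree of $A'$. Run $\mathrm{Grow}(\cdot,A')$ on every nonzero column of $Q$. Add to $F$ each returned set that is not part of an earlier output. Recompute $Q$ and repeat until $F$ stops growing.

*Stage B (removal).* Group the members of $F$ by disjointness and keep the groups that partition the vertices. If there are none, stop. Score each partition by $\widehat d_C$, where $C$ is its block containing vertex $1$. Select partitions in decreasing order of score, stopping at the first gap larger than $2q^{-1/2}$. Output the selected partitions and delete from $A'$ all edges inside their blocks.

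Both loops are capped at $n$ repetitions, so the estimator uses polynomially many arithmetic operations and eigendecompositions.

### 4.2 Exact recovery down to the barrier

**Theorem 2 (Peeling).** Let Assumptions 1 and 2 hold and fix $\varepsilon\in(0,1/2)$. With probability tending to one, the following hold.

(a) *(Polynomial time.)* Every partition output by the estimator is exactly the partition of some mechanism, and the output includes mechanisms $1,\dots,k_\varepsilon$.

(b) *(Unlimited time.)* The certified sets are exactly the blocks of the $K$ mechanisms, so exhaustive search recovers all $K$ partitions.

*Proof.* See Appendix B.

Apart from the indices between $k_\varepsilon$ and $k_0$, each mechanism is therefore either recovered without error or masked.

The main difficulty is that every block must be found exactly. Otherwise the deleted dyads would depend on the noise in the remaining layers. We show that whenever a block of the leading mechanism is missing, some column of $Q$ has correlation at least $q^{-0.3}$ with some missing block. We then show that $\mathrm{Grow}$ succeeds from *any* vector with that correlation. Both statements are deterministic on one event of high probability, so no sample splitting is needed.

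**Remark 2 (The additive operator).** Let $L_{ij}$ be the sum of the layer probabilities. Then $0\le L_{ij}-P_{ij}\le L_{ij}^2$, so given the attributes the additive and noisy-OR laws are within Kullback–Leibler divergence $n^2(M\bar d/n)^3\to0$. This is the overlap calculation of Papamichalis and Ruane, and it carries Theorem 2 over to their mixture operator.

### 4.3 The capacity

**Corollary 1 (Capacity and non-monotonicity).** Take block mechanisms with $d_0=1$, $K/\log n\to\infty$ and $K^{61}\le q\le n^{1/32}$. Fix $\varepsilon\in(0,1/2)$ and choose integers $K_0$ with $\log n\ll K_0\ll K$.

(a) *(Linear profile.)* If $d_k=(\tfrac12+\varepsilon)(K-k+K_0)$, then with probability tending to one the estimator recovers all $K$ mechanisms, and
$$K=(2+o(1))\sqrt{\bar d/(1+2\varepsilon)} .$$
At most a fraction $\varepsilon+o(1)$ of them satisfy $d_k^2>\bar d$.

(b) *(Flat profile.)* If $d_k=K$ for all $k$, then every mechanism is masked.

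*Proof.* See Appendix B.6.

Since $\varepsilon$ is arbitrary, the constant $2$ in Theorem 1(b) is matched by a polynomial-time algorithm. Every mechanism in (a) is weaker than its counterpart in (b). A mechanism's visibility thus depends on the shape of the whole degree profile.

**Example 1 (Power-law strengths).** Let $d_0=1$ and $d_k=d_1k^{-\beta}$ with $\beta>1$ fixed and $K\gg d_1^{1/(1+\beta)}$, subject to the two assumptions. For $1\ll k\ll K$ we have $R_k\sim d_1k^{1-\beta}/(\beta-1)$, so
$$k_\varepsilon\sim\Bigl(\frac{(\beta-1)d_1}{1+\varepsilon}\Bigr)^{1/(1+\beta)} .$$
Only order $d_1^{1/(2\beta)}$ mechanisms meet the Kesten–Stigum condition. Here peeling improves the exponent as well as the constant.

## 5. Discussion

A list of mechanisms can be identifiable from one graph, and almost orthogonal, while lying beyond the reach of low-degree methods. For local block mechanisms the accessible part of the list is its initial segment with $d_k^2>R_k$. Such a network can determine nearly $\bar d/\log n$ mechanisms, of which fewer than $2\sqrt{\bar d}$ are accessible.

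**Limitations.** (i) Hardness is proved for polynomial estimators only, and we do not show that the peeling estimator is itself a low-degree polynomial. (ii) Recovery is proved for block mechanisms with superlogarithmic degrees and $q\ge\bar d^{\,30}$. The estimator is designed for analysis and not for speed. (iii) The attributes of different mechanisms are independent, and hub mechanisms are excluded by regularity.

**Future work.** Theorem 1(c) and Corollary 1 leave open how the capacity constant rises to $2$ as mechanisms become more local. The proof of the former suggests that the change occurs near $q\asymp\sqrt{\bar d}$. Peeling ring-lattice layers is also open, since their continuous positions cannot be recovered exactly.

## References

Abbe, E. and Sandon, C. (2018). Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.* 71.

Abraham, I., Chechik, S., Kempe, D. and Slivkins, A. (2015). Low-distortion inference of latent similarities from a multiplex social network. *SIAM J. Comput.* 44.

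Ailon, N., Chen, Y. and Xu, H. (2013). Breaking the small cluster barrier of graph clustering. *ICML*.

Alon, N. and Kahale, N. (1997). A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.* 26.

Bao, J., He, K., Xin, X., Selman, B. and Hopcroft, J. E. (2020). Hidden community detection on two-layer stochastic models: a theoretical perspective. arXiv:2001.05919.

Benaych-Georges, F., Bordenave, C. and Knowles, A. (2020). Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 56. Numbering follows arXiv:1704.02945, December 2018.

Bordenave, C., Lelarge, M. and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs. *Ann. Probab.* 46.

Chin, B., Mossel, E., Sohn, Y. and Wein, A. S. (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

Decelle, A., Krzakala, F., Moore, C. and Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84.

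Féral, D. and Péché, S. (2007). The largest eigenvalue of rank one deformation of large Wigner matrices. *Comm. Math. Phys.* 272.

Gong, S., Huang, D. and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

He, K., Li, Y., Soundarajan, S. and Hopcroft, J. E. (2018). Hidden community detection in social networks. *Inform. Sci.* 425.

Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inform. Theory* 60.

Li, Z. (2026). Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.

Papamichalis, M. and Ruane, R. (2026). Minimax synthesis of network mechanisms. arXiv:2606.15836.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

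Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Spielman, D. A. and Teng, S.-H. (2013). A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM J. Comput.* 42.

Vallès-Català, T., Massucci, F. A., Guimerà, R. and Sales-Pardo, M. (2016). Multilayer stochastic block models reveal the multilayer structure of complex networks. *Phys. Rev. X* 6.

Xin, X., He, K., Bao, J., Selman, B. and Hopcroft, J. E. (2021). Structure amplification on multi-layer stochastic block models. arXiv:2108.00127.

## Appendix A. Proof of the masking theorem

Throughout both appendices $n$ is sufficiently large.

### A.1 A correlation bound for regular kernels

The following lemma adapts the recursive certificate of Sohn and Wein (2025). We need a form that does not depend on the number of vertex types, which for block mechanisms is $q^K$.

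**Lemma S1.** Let $u_1,\dots,u_n$ be independent with law $\pi$. Let $\Gamma$ be a symmetric kernel with $1\le\Gamma\le B\le n^{1/30}$ and $\int\Gamma(u,\cdot)\,d\pi=R$ for all $u$. Suppose the integral operator with kernel $\Gamma-R$ has norm at most $s$, where $1\le s^2\le R(1+2B/n)$. Given the $u_i$, let $Y$ have independent edges with probabilities $p_{ij}=\Gamma(u_i,u_j)/n$. If $x=\xi(u_1,u_2)$ with $\xi$ as in Definition 2, and $\deg f\le n^{1/30}$, then
$$\mathbb E[f(Y)x]\le64\,n^{-1/60}\bigl(\mathbb Ef(Y)^2\bigr)^{1/2}.$$

*Proof.* Let $D=\lfloor n^{1/30}\rfloor$. For a set $\alpha$ of dyads put
$$\phi_\alpha=\prod_{e\in\alpha}(Y_e-R/n),\qquad \psi_\alpha=\prod_{e\in\alpha}(Y_e-p_e).$$
The $\phi_\alpha$ with $|\alpha|\le D$ span the admissible polynomials. The $\psi_\alpha$ are orthogonal, with $\nu_\alpha:=\mathbb E\psi_\alpha^2=\mathbb E\prod_{e\in\alpha}p_e(1-p_e)$. Moreover
$$\mathbb E[\psi_\beta\phi_\alpha]=\mathbf 1\{\beta\subseteq\alpha\}\;\mathbb E\Bigl[\prod_{e\in\beta}p_e(1-p_e)\prod_{e\in\alpha\setminus\beta}(p_e-R/n)\Bigr].\tag{1}$$

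*Step 1: the certificate.* Call $\alpha$ *good* if it touches both vertices $1$ and $2$, each of its components contains $1$ or $2$, and all its other vertices have degree at least two. For good $\alpha$ with $|\alpha|\le D$ define recursively
$$\kappa_\alpha=\mathbb E[x\phi_\alpha]-\sum_{\beta\subsetneq\alpha,\ \beta\text{ good}}\kappa_\beta\,\frac{\mathbb E[\psi_\beta\phi_\alpha]}{\nu_\beta},\tag{2}$$
and let $y=\sum\kappa_\beta\psi_\beta/\nu_\beta$, summed over these good sets.

We claim that $\mathbb E[y\phi_\alpha]=\mathbb E[x\phi_\alpha]$ whenever $|\alpha|\le D$. Components of $\alpha$ that avoid $\{1,2\}$ multiply both sides by the same factor, so assume there are none. There are then three cases.

- If $\alpha$ misses vertex $1$ or $2$, it has no good subset, and $\mathbb E[x\phi_\alpha]=0$ by the centring of $\xi$.
- If $\alpha$ has a leaf $i\notin\{1,2\}$, its edge lies in no good subset. Integrating over $u_i$ makes both sides vanish.
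- Otherwise $\alpha$ is good, and the claim is (2).

Hence $\mathbb E[fx]=\mathbb E[fy]$. By Cauchy–Schwarz it remains to bound $\mathbb Ey^2=\sum\kappa_\alpha^2/\nu_\alpha$.

*Step 2: one term.* Let a good $\alpha$ have $\ell$ edges and $\ell-t$ vertices outside $\{1,2\}$, of which $b$ have degree at least three. Summing degrees gives $2\ell\ge2+2(\ell-t)+b$, so $t\ge1$ and $b\le2t-2$. Cutting $\alpha$ at $1$, $2$ and these $b$ vertices splits it into $c=t+b\le3t-2$ *chains*, which are paths, possibly closed, whose interior vertices have degree two. Every good subset of $\alpha$ is a union of chains.

Integrate $\prod(p_e-R/n)$ over the interior vertices of a chain with $j$ edges. The result is $n^{-j}$ times the $j$-th iterated kernel of $\Gamma-R$. That kernel is bounded by $B$ if $j=1$ and by $B^2s^{j-2}$ if $j\ge2$. So each chain contributes at most $B^2(s/n)^j$ in absolute value. By (1) and $\mathbb E|x|\le1$, the product of these bounds over the chains of $\beta$ bounds $|\mathbb E[x\phi_\beta]|$. Likewise, for good $\beta\subset\beta'\subseteq\alpha$, the product over the chains of $\beta'\setminus\beta$ bounds $|\mathbb E[\psi_\beta\phi_{\beta'}]|/\nu_\beta$.

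Unrolling (2) writes $\kappa_\alpha$ as a signed sum over strictly increasing sequences of good sets ending in $\alpha$. Each sequence is an ordered partition of the chains, so there are at most $c^c\le D^c$ of them. Therefore
$$|\kappa_\alpha|\le(DB^2)^{3t}(s/n)^\ell .$$
For the denominator, $\alpha$ contains a forest with $\ell-t$ edges rooted at $1$ and $2$. Use $\Gamma\ge1$ on the other edges, integrate the forest from its leaves, and note that $(1-B/n)^D\ge\frac12$. This gives $\nu_\alpha\ge\frac12n^{-\ell}R^{\ell-t}$.

*Step 3: summation.* A good set with given $(\ell,t)$ is specified by $b$, the two endpoints and the length of each chain, and the vertex labels. As $b+2\le2D$, there are at most $(2D)^{1+3c}n^{\ell-t}\le(2D)^{9t}n^{\ell-t}$ such sets. Using $R\le B$ and $(s^2/R)^D\le2$,
$$\mathbb Ey^2\le2\sum_{\ell=1}^D\Bigl(\frac{s^2}{R}\Bigr)^{\ell}\sum_{t\ge1}\Bigl(\frac{2^9D^{15}B^{13}}{n}\Bigr)^t\le\frac{2^{12}D^{16}B^{13}}{n}\le2^{12}n^{-1/30}.\qquad\square$$

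### A.2 Proof of Theorem 1

*(a)* Let $Z$ be the union of layers $1,\dots,k-1$, and $Y$ the union of the other layers and the background. On the product of the attribute spaces $l\ge k$, the graph $Y$ has kernel
$$\Gamma=n\Bigl\{1-(1-d_0/n)\prod_{l\ge k}(1-d_lg_l/n)\Bigr\}.$$
It satisfies $1\le\Gamma\le B:=M\bar d$, and its row integrals equal a constant $R\ge R_k(1-R_k/n)$.

The operator with kernel $1-d_lg_l/n$ preserves the constants and their orthogonal complement. Its norm is at most $1$ on the former. It is at most $d_l/n$ on the latter, because $g_l$ is a symmetric Markov kernel. Taking tensor products shows that $\Gamma-R$ has norm at most $d_k\le\sqrt{R_k}$. So Lemma S1 applies with $s=\sqrt{R_k}$.

Now condition on the attributes and edges of layers $1,\dots,k-1$, which are independent of $Y$ and of the target. Since $A_e=Z_e+(1-Z_e)Y_e$, the function $f(A)$ becomes a polynomial in $Y$ of no larger degree. Apply Lemma S1 conditionally and average using Jensen's inequality.

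*(b)* If $k_0<K$, apply (a) with $k=k_0+1$. For $l\le k_0$, with $R_{K+1}=d_0$,
$$\sqrt{R_l}-\sqrt{R_{l+1}}=\frac{d_l}{\sqrt{R_l}+\sqrt{R_{l+1}}}>\frac12 .\tag{3}$$
Summing over $l\le k_0$ gives $k_0<2\sqrt{\bar d}$.

*(c)* Put
$$\delta=\bigl(M\log n/\sqrt{\bar d}\bigr)^{1/4}\to0,\qquad j=\lceil\delta\sqrt{\bar d}\,\rceil,\qquad k=j+\lceil(1+8\delta)\sqrt{\bar d}\,\rceil .$$
We may assume $k\le K$. If $R_j\le\bar d/4$, summing (3) from $l=j$ gives $k_0<j+\sqrt{\bar d}$, and (b) finishes the proof. Otherwise $d_k\le R_j/(k-j)$ gives
$$d_k^2\le(1+8\delta)^{-2}R_j\le(1-8\delta)R_j\le R_j-2\delta\bar d.\tag{4}$$

At a fixed dyad let $X=\sum_{j\le l<k}X_l$, where $X_l$ is the value of $d_lg_l$. The terms are independent and nonnegative, and $\mathbb EX=R_j-R_k$. For these $l$ we have $d_l\le\bar d/j\le\sqrt{\bar d}/\delta$, so $\sum\mathbb EX_l^2\le M\bar d^{\,3/2}/\delta$. Chernoff's method, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, yields
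$$\mathbb P(X\le\mathbb EX-\delta\bar d)\le\exp\Bigl(-\frac{\delta^2\bar d^{\,2}}{2\sum\mathbb EX_l^2}\Bigr)\le n^{-1/(2\delta)} .$$
The dyad belongs to $Z$ with conditional probability at least $1-e^{-X/n}$. So, outside an event of probability at most $1/n$ determined by the attributes of layers below $k$, every dyad has probability at least $d'/n$ in $Z$, where $d'=(R_j-R_k-2\delta\bar d)_+$.

Given such attributes, $Z$ is distributed as the union of an Erdős–Rényi graph $G(n,d'/n)$ and an independent graph. Move the former into the background of $Y$. The argument of (a) now applies with $R_k$ replaced by $R_k+d'$, which is at most $\bar d$ and, by (4), at least $d_k^2$. The exceptional event is independent of the target and adds at most $n^{-1/2}$ to the correlation. Thus mechanisms $k,\dots,K$ are masked. $\square$

## Appendix B. Proof of the peeling theorem

Assumptions 1 and 2 hold in this appendix. In particular $K\le\bar d\le q^{1/30}$ and $\log n=o(d_l)$ for every $l\ge1$. For a block $C$ of mechanism $l$ write $d_C=d_l$ and $w_C=Hv_C$. Let $V$ be the matrix whose columns are $\mathbf 1/\sqrt n$ and all the $w_C$.

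Let $\mathcal B_k$ be the family of blocks of mechanisms $k,\dots,K$. Let $A_k$ be $A$ with all edges inside blocks of mechanisms $1,\dots,k-1$ deleted, and put $W_k=A_k-\mathbb E[A_k\mid\text{attributes}]$. Call a vertex set *light* if it meets every block in at most $m/\bar d$ vertices.

Finally, define the Chebyshev polynomials $\chi_0=1$, $\chi_1=z$, $\chi_{j+1}=z\chi_j-\chi_{j-1}$. They satisfy $|\chi_j|\le j+1$ on $[-2,2]$, and for $j\ge1$ they have mean zero under the semicircle law.

### B.1 The typical event

We use the following result of Benaych-Georges et al. (2020, Theorem 2.6 and (2.4)). Let $X$ be a symmetric $N\times N$ matrix with independent centred upper-triangular entries. Suppose that
$$\max_i\sum_j\mathbb EX_{ij}^2\le1,\qquad \mathbb EX_{ij}^2\le\kappa/N,\qquad |X_{ij}|\le1/b,$$
where $\kappa\ge1$ and $2\le b\le N^{1/13}\kappa^{-1/12}$. Then, with universal constants,
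$$\mathbb E\|X\|\le2+O(\sqrt{\log N}/b),\qquad \mathbb P(\|X\|\ge\mathbb E\|X\|+t)\le2e^{-cb^2t^2}.\tag{5}$$

**Lemma S2 (Typical event).** With probability tending to one, the following hold uniformly over $k$ and over blocks.

(T1) $|C|=m(1+O(n^{-2/5}))$, and blocks of different mechanisms meet in $(m/q)(1+O(n^{-2/5}))$ vertices. Also $\|V\|\le1+o(1)$ and $\|V^\top w_C-e_C\|=o(1)$, where $e_C$ is the coordinate vector of $C$.

(T2) All degrees of $A_k$ are $(1+o(1))R_k$, we have $\|W_k\|\le(2+o(1))\sqrt{R_k}$, and
$$\Bigl\|A_k-W_k-\frac{d_0}{n}J-\sum_{C\in\mathcal B_k}d_Cv_Cv_C^\top\Bigr\|=o(1).$$

(T3) For $C\in\mathcal B_k$, all degrees of $A_k[C]$ are $(1+o(1))d_C$ and $\|A_k[C]-d_CJ/m\|\le3\sqrt{d_C}$. Also $|\widehat d_C-d_C|\le q^{-1/2}$.

(T4) For each fixed $j\ge1$, $\|V^\top\chi_j(W_k/\sqrt{R_k})V\|=o(1)$.

(T5) At most $20\bar dm/q$ edges of $A$ join any two distinct blocks.

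(T6) If a light set $T$ is disjoint from a union $\Omega$ of $s$ blocks, where $0\le s\le q/(2\bar d)$, then at most $h(2|T|+s)$ edges of $A$ join $T$ to $T\cup\Omega$.

*Proof.* (T1) The sizes follow from Chernoff's bound. We have
$$\langle w_C,w_{C'}\rangle=\frac{|C\cap C'|}{m}-\frac{|C||C'|}{mn}.$$
Up to $O(n^{-2/5})$, this equals $\mathbf 1\{C=C'\}-1/q$ within a mechanism and $0$ across mechanisms. These values form an orthogonal projector, and $Kqn^{-2/5}\to0$, which gives both claims about $V$.

Condition on attributes satisfying (T1). The edges of each $A_k$ are then independent, and
$$\text{a vertex outside a block has at most }2\bar d/q\text{ expected neighbours in it.}\tag{6}$$

(T2) The mean of $A_k$ differs from $d_0J/n+\sum_{\mathcal B_k}d_Cv_Cv_C^\top$ in three ways. Deleted dyads contribute at most $2K\bar d/q$ to an absolute row sum, the diagonal contributes at most $q\bar d/n$, and the noisy-OR correction at most $2q\bar d^{\,2}/n$. The total is $O(\bar d^{\,2}/q)=o(1)$, which proves the display. Degrees concentrate because $R_k\gg\log n$. For the norm, apply (5) to $W_k/b$, with $b^2$ the largest expected degree, $\kappa=2q$, and $t$ a large multiple of $\sqrt{\log n}/b$.

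(T3) In the same way, the mean of $A_k[C]$ differs from $d_CJ/m$ by absolute row sums $O(\bar d^{\,2}/q)$. Chernoff's bound and (5) with $\kappa=2\bar d$ give the first two claims. The error of $\widehat d_C$ is $O(\bar d^{\,2}/q+\bar dn^{-2/5}+\sqrt{\bar d\log n/m})=o(q^{-1/2})$.

(T4) Write $W=W_k$ and $R=R_k$, and let $p_e$ be the edge probabilities of $A_k$. They are uniformly $o(1)$, have row sums $(1+o(1))R$, and satisfy $|\mathbb EW_e^a|\le p_e$ for $a\ge2$.

Expand $W^j$ over walks and group the walks into finitely many shapes according to which vertices coincide. A walk contributes to $\mathbb EW^j$ only if it uses each of its edges at least twice. Summing along a spanning tree, a shape with $a+1$ vertices contributes $O(R^a)$ to an absolute row sum. Here $a\le j/2$, with equality only for closed walks that traverse a tree twice. Each of those shapes contributes $(1+o(1))R^{j/2}$ to the diagonal, and their number is the $j$-th semicircle moment $\mu_j$. Hence $\|\mathbb E(W/\sqrt R)^j-\mu_jI\|=o(1)$, and so $\|\mathbb E\chi_j(W/\sqrt R)\|=o(1)$.

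Two walks of length $j$ have nonzero covariance only if they share an edge and together use each edge at least twice. Their union is then connected with at most $j$ edges, and the covariance is at most $2\prod p_e$ in absolute value, the product being over distinct edges. Columns $v,v'$ of $V$ have entries bounded by $m^{-1/2}$, so
$$\operatorname{Var}\langle v,(W/\sqrt R)^jv'\rangle=O(n/m^2)=O(q^2/n).$$
Summed over pairs of columns and over $k$, this is $O(K^3q^4/n)=o(1)$. Markov's inequality for the squared Frobenius norm completes (T4).

(T5) A sum $N$ of independent indicators satisfies $\mathbb P(N\ge2\mathbb EN+t)\le e^{-t}$. By (6), the expected number of edges joining $C$ to $C'$ is at most $2\bar d|C|/q+2\bar d|C\cap C'|\le5\bar dm/q$. A union bound gives the claim.

(T6) A light set has at most $n/\bar d$ vertices, and any vertex has at most one expected neighbour in it. With (6), the expected number of edges in question is at most $2|T|$. Use the tail bound above with $t=h(|T|+s)$. There are at most $(2n)^i$ choices with $|T|+s=i$, and $\sum_{i\ge1}(2n)^in^{-3i}\to0$. $\square$

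The rest of the argument is deterministic on this event. Two cases of (T6) recur: a light set $T$ spans at most $2h|T|$ edges, and a vertex outside a block has at most $3h$ neighbours in it.

### B.2 Cleaning and certification

The first lemma is a local-improvement argument in the manner of Alon and Kahale (1997).

**Lemma S3 (Cleaning).** Fix $c>0$. If $C$ is a block, $|S\cap C|\ge cm$ and $|S\setminus C|\le m/(2\bar d)$, then $\Psi^n(S)=C$.

*Proof.* *Outside $C$.* Let $O=S\setminus C$ and $O'=\Psi(S)\setminus C$. Each vertex of $O'$ has at least $17h$ neighbours in $O$, so $O'$ is empty if $O$ is. Suppose $|O'|\ge|O|>0$, and choose $O''\subseteq O'$ of size $|O|$. Then $O\cup O''$ is light and spans at least $8.5h|O|$ edges, whereas (T6) allows $4h|O|$. So each application of $\Psi$ shrinks the outside part until it is empty.

*Inside $C$.* Write $d=d_C$ and $E=A[C]-dJ/m$, so that $\|E\|\le3\sqrt d$. At each vertex of $C\setminus\Psi(S)$, the vector $E\mathbf 1_{S\cap C}$ has absolute value at least $cd/2$. Hence $|C\setminus\Psi(S)|=O(m/d)\le m/4$.

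Next suppose that $Z=C\setminus S$ has size at most $m/4$. A vertex of $C\setminus\Psi(S)$ has at least $3d/4$ neighbours in $Z$, so $E\mathbf 1_Z\ge d/2$ there. Hence $|C\setminus\Psi(S)|\le36|Z|/d$. The missing part therefore also vanishes within $n$ steps. $\square$

**Lemma S4 (Isolation).** Let $U$ be nonempty, with $|U|\le q^{3/4}m$, and let $A[U]$ have minimum degree at least $20h$. Call a block $C$ *heavy* if $|U\cap C|>m/\bar d$. Then a heavy block exists. For every heavy $C$, at most $m\bar d^{\,-4}$ edges join $U\cap C$ to $U\setminus C$.

*Proof.* Each vertex lies in $K$ blocks, so the number of heavy blocks is $s\le\bar d^{\,2}q^{3/4}\le q/(2\bar d)$. Let $\Omega$ be their union and $T=U\setminus\Omega$, which is light. Summing degrees over $T$ and using (T6) gives $20h|T|\le2h(2|T|+s)$, so $|T|\le s/8$. In particular $s=0$ would make $U$ empty. By (T5) and (T2), the cut has at most
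$$20s\bar dm/q+2\bar d|T|\le21\,\bar d^{\,3}q^{-1/4}m\le m\bar d^{\,-4}$$
edges. $\square$

**Lemma S5 (Certification).** A set is certified if and only if it is a block.

*Proof.* A block $C$ has the required size by (T1) and satisfies $\Psi(C)=C$ by (T3) and (T6). By (T3), its Laplacian gap is at least $(1-o(1))d_C-3\sqrt{d_C}\ge1$.

Conversely, let $S$ be certified. Lemma S4 applies to it and gives a heavy block $C$. By the gap condition, the number of edges joining $S\cap C$ to $S\setminus C$ is at least
$$\frac{|S\cap C|\,|S\setminus C|}{|S|}\ge\frac{|S\setminus C|}{1.1\bar d}.$$
So $|S\setminus C|\le1.1m\bar d^{\,-3}$ and $|S\cap C|\ge0.8m$. Lemma S3 gives $S=\Psi^n(S)=C$. $\square$

### B.3 From a weak correlation to an exact block

**Lemma S6 (Growth).** Fix $c_0>0$. Let $C\in\mathcal B_k$ satisfy $d_C^2\ge c_0R_k$, and let $x\ne0$ satisfy $\langle x,v_C\rangle\ge q^{-0.3}\|x\|$. Then $\mathrm{Grow}(x,A_k)$ returns $C$.

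*Proof.* Assume $\|x\|=1$ and write $d=d_C$.

*Step 1: a level set.* For $y>0$ let $S_y=\{i:x_i\ge y\}$, so that $|S_y|\le\min(n,y^{-2})$. Let $S$ maximise $|S_y\cap C|/\sqrt{|S_y|}$ among the nonempty $S_y$, with maximum $\beta$. Then
$$q^{-0.3}\sqrt m\le\sum_{i\in C}x_i\le\int_0^1|S_y\cap C|\,dy\le\beta\int_0^1\min(\sqrt n,1/y)\,dy\le\beta\log n .$$
With $t=|S\cap C|$, this says
$$|S|\le\frac{t^2}{m}\,q^{0.6}\log^2n.\tag{7}$$
Since $|S|\ge t$, it follows that $t\ge m/q$.

*Step 2: expansion.* For $T\subseteq C$, (T3) gives
$$\|A_k[C]\mathbf 1_T\|_1\ge d|T|/2,\qquad \|A_k[C]\mathbf 1_T\|_2^2\le3d^2|T|^2/m+18d|T| .$$
By Cauchy–Schwarz, $T$ has at least $c_1\min(m,d|T|)$ neighbours in $C$, where $c_1=1/144$.

Let $j\ge0$ be least with $(c_1d)^jt\ge c_1m$, and let $S'$ result from $j$ neighbourhood steps. Then $|S'\cap C|\ge c_1m$ and $(c_1d)^jt\le dm$. Also $j\le1+\log q/\log(c_1d)=o(\log q)$.

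Each step multiplies the total size by at most $2R_k\le2d^2/c_0$. With (7),
$$|S'|\le\Bigl(\frac{2}{c_0c_1^2}\Bigr)^{j}\,\frac{\{(c_1d)^jt\}^2}{m}\,q^{0.6}\log^2n\le q^{0.6+o(1)}\,\bar d^{\,4}m\le q^{3/4}m .$$

*Step 3: the core.* By (T3) with $k=1$, every nonempty $T\subseteq C$ induces in $A$ a mean degree within $3\sqrt d$ of $d|T|/m$. So $A[S'\cap C]$ has mean degree at least $c_1d/2$. It therefore contains a nonempty set $T'$ inducing minimum degree at least $a=\lceil c_1d/4\rceil$, and the same estimate gives $|T'|\ge c_1m/5$.

The $a$-core $U$ of $A[S']$ contains $T'$, and $a\ge20h$. Thus Lemma S4 applies to $U$, with $C$ heavy.

*Step 4: the walk.* We use the escape-probability argument of local clustering (Spielman and Teng, 2013). Let $\ell=\lceil\log n\rceil$. Start the walk on $A[U]$ from the degree-weighted law on $U\cap C$, whose total degree is at least $a|T'|$. Degrees form a stationary measure, so at all times the law of the walk is at most $\deg(\cdot)/(a|T'|)$. The chance of leaving $C$ within $\ell$ steps is therefore at most
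$$\frac{\ell\,m\bar d^{\,-4}}{a|T'|}\le\bar d^{\,-4}.$$
Fix a starting vertex for which this bound holds. Then $|S''\setminus C|\le2m\bar d^{\,-4}$.

Let $p_i$ be the law at time $i$ of the walk killed on leaving $C$. Entrywise $p_{i+1}\le a^{-1}A[C]p_i$, so (T3) gives
$$\|p_{i+1}\|_2\le\frac{5}{c_1\sqrt m}+\frac13\|p_i\|_2,\qquad\text{whence}\qquad\|p_\ell\|_2\le\frac{8}{c_1\sqrt m}.$$
The mass of $p_\ell$ on $S''\cap C$ is at least $1-\bar d^{\,-4}-|C|/(2m)\ge0.4$. Cauchy–Schwarz gives $|S''\cap C|\ge(c_1/20)^2m$. By Lemmas S3 and S5, $\Psi^n(S'')=C$ and this set is returned. $\square$

### B.4 The spectrum always supplies a new block

**Lemma S7 (Progress).** Let $A'=A_k$ with $d_k^2>(1+\varepsilon)R_k$, and let $F\subseteq\mathcal B_k$ be arbitrary. Suppose some $C^*\in\mathcal B_k\setminus F$ has $d_{C^*}\ge d_k-1$. Then there are a block $C\in\mathcal B_k\setminus F$ with $d_C\ge\eta\sqrt{R_k}/4$ and a nonzero column $x$ of $Q$ such that $\langle x,v_C\rangle\ge q^{-0.3}\|x\|$.

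*Proof.* Write $R=R_k$ and $W=W_k$. By (T1)–(T3), uniformly in $F$,
$$\|\Delta_F-L-HWH\|=o(1),\qquad L=\sum_{C\in\mathcal B_k\setminus F}d_Cw_Cw_C^\top.\tag{8}$$
The cut-off defining $Q$ is $(2+\eta+o(1))\sqrt R$. Since $\Delta_F\mathbf 1=0$, we have $Qv_C=Qw_C$.

*Step 1: $C^*$ has constant overlap with $Q$.* Put $w=w_{C^*}$, $d=d_{C^*}$, $\theta=d/\sqrt R\ge\theta_0$ and $X=W/\sqrt R$. We build an approximate eigenvector at $\lambda=(\theta+\theta^{-1})\sqrt R$, the familiar outlier location for deformed Wigner matrices (Féral and Péché, 2007). For a constant $j_0$ to be chosen, let
$$y=\sum_{j=0}^{j_0}\theta^{-j}\chi_j(X)w .$$
By (T2), $\|y\|\le\Lambda:=1+\sum_{j\ge0}(j+1)\theta_0^{-j}$. By (T1) and (T4), $\|V^\top y-e_{C^*}\|=o(1)$. As every coefficient in $L$ is at most $d+1$, it follows that
$$\|Hy-y\|=o(1),\qquad\langle w,y\rangle=1+o(1),\qquad\|Ly-dw\|=o(d).$$
The Chebyshev recursion gives the exact identity
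$$Xy=(\theta+\theta^{-1})y-\theta w+\theta^{-j_0}\chi_{j_0+1}(X)w-\theta^{-j_0-1}\chi_{j_0}(X)w .$$
After multiplication by $\sqrt R$, the term $-\theta w$ cancels the leading part of $Ly$. So (8) yields
$$\|(\Delta_F-\lambda I)y\|\le d\,\{(2j_0+4)\theta_0^{-j_0}+o(1)\}.$$

By the choice of $\eta$, the value $\lambda$ exceeds the cut-off by at least $c_\varepsilon d$, for a constant $c_\varepsilon>0$ and all $\theta\ge\theta_0$. Choosing $j_0$ large in terms of $\varepsilon$ gives $\|(I-Q)y\|\le1/4$. Then $\langle Qw,y\rangle\ge1/2$, so
$$\|Qv_{C^*}\|\ge1/(2\Lambda).\tag{9}$$

*Step 2: two bounds in terms of the rank.* Let $r\ge1$ be the rank of $Q$. Let $\mathcal S$ be the family of blocks in $\mathcal B_k\setminus F$ with $d_C\ge\eta\sqrt R/4$, which contains $C^*$. Let $\gamma$ be the maximum of $\langle Qe_i,v_C\rangle/\|Qe_i\|$ over $C\in\mathcal S$ and the nonzero columns $Qe_i$. It is positive by (9). With $b_C=\sum_{i\in C}Q_{ii}$, every $C\in\mathcal S$ satisfies
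$$\|Qv_C\|^2=\frac1{\sqrt m}\sum_{i\in C}\langle Qe_i,v_C\rangle\le\frac{\gamma}{\sqrt m}\sum_{i\in C}\sqrt{Q_{ii}}\le\gamma\sqrt{2b_C}.\tag{10}$$
Since $b_{C^*}\le r$, (9) and (10) give a bound that is useful for small rank:
$$\gamma\ge\frac{1}{4\Lambda^2\sqrt{2r}}.\tag{11}$$

For large rank we use a trace. By (T1), the blocks outside $\mathcal S$ contribute to $L$ a matrix of norm at most $(\eta/4+o(1))\sqrt R$. So (8) and (T2) give
$$(2+\eta-o(1))\sqrt R\,r\le\operatorname{tr}(Q\Delta_F)\le\sum_{C\in\mathcal S}d_C\|Qv_C\|^2+(2+\eta/4+o(1))\sqrt R\,r .$$
As $R\to\infty$, the sum on the right is at least $r$. Each mechanism is a partition, so $\sum_{\mathcal S}d_C\le qR$ and $\sum_{\mathcal S}d_Cb_C\le Rr$. By (10) and Cauchy–Schwarz, $r\le\gamma R\sqrt{2qr}$, that is,
$$\gamma\ge\frac{\sqrt r}{R\sqrt{2q}}.\tag{12}$$
Multiplying (11) and (12) eliminates the rank:
$$\gamma^2\ge\frac{1}{8\Lambda^2R\sqrt q}\ge q^{-0.6}.\qquad\square$$

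### B.5 Proof of Theorem 2

By (T1), two distinct blocks are disjoint exactly when they belong to the same mechanism. Together with Lemma S5, this proves (b) and shows that every output of the estimator is the partition of a mechanism. It also shows that the caps on the loops are never reached, since there are only $Kq$ blocks.

For (a), suppose that the mechanisms output so far are exactly $1,\dots,k-1$, with $k\le k_\varepsilon$. Then $A'=A_k$ and $F\subseteq\mathcal B_k$. By Lemma S7 and Lemma S6 with $c_0=\eta^2/16$, Stage A does not stop until it has found every mechanism $l\ge k$ with $d_l\ge d_k-1$.

In Stage B each score is within $q^{-1/2}$ of the corresponding degree. So every selected mechanism has degree at least $d_k-(2K+2)q^{-1/2}\ge d_k-1$. Consider any mechanism $l\ge k$ whose degree is at least that of a selected one. It was found in Stage A, and its score is at most $2q^{-1/2}$ below the lowest selected score, so it is selected too.

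The selected mechanisms therefore form an interval $k,\dots,k'$ with $k'\ge k$, and the new graph is $A_{k'+1}$. By induction, mechanisms $1,\dots,k_\varepsilon$ are all output. $\square$

### B.6 Proof of Corollary 1

In both cases $\bar d\le K^2+1$, so Assumptions 1 and 2 hold.

For (a), put $a=\frac12+\varepsilon$ and $y=K-k+K_0$. Then $d_k=ay$ and $R_k\le1+ay(y+1)/2$. Since $y\ge K_0\to\infty$, we have $d_k^2/R_k\ge2a-o(1)>1+\varepsilon$ for every $k$. Thus $k_\varepsilon=K$ and Theorem 2 applies. Also $\bar d=(1+o(1))aK^2/2$, which gives the formula for $K$. The inequality $d_k^2>\bar d$ requires $y\ge(1-o(1))K/\sqrt{1+2\varepsilon}$, and $1-(1+2\varepsilon)^{-1/2}\le\varepsilon$.

For (b), $d_1^2=K^2\le R_1$, so Theorem 1(a) applies with $k=1$. $\square$
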